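# Formation of Bottlenecks in Self-Organizing Random Regular Graphs Through the Vetoes of a Single Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-agent network can organize itself into a random $m$-regular graph through local exchanges of neighbors, and the resulting graph withstands the loss of any one agent with high probability. In this paper, we show that the process itself does not withstand one uncooperative agent. We consider the scheme of Yazıcıoğlu, Egerstedt and Shamma after it has reached a regular graph of fixed degree $m\ge3$. One agent sees the graph within distance four and may refuse the exchanges proposed between itself and a neighbor. From any connected $m$-regular graph on $n$ nodes, with high probability this agent becomes a permanent cut node between two halves of the network within $n^{\gamma+o(1)}$ steps. Here $\gamma=(m^2-2)/2$ for even $m$, and $\gamma=(m^2+m-4)/2$ for odd $m$. From a uniformly random graph, this exponent is optimal among strategies in which, once the attack has begun, every accepted exchange enlarges the separated set. The agent can also cut off all but a bounded number of any prescribed set of agents, and no others, in polynomial time.

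## I. Introduction

The robustness of a multi-agent network is commonly measured by the connectivity of its interaction graph. Random regular graphs do well by this measure while using few edges. For fixed $m\ge3$, almost every $m$-regular graph is $m$-connected and has algebraic connectivity at least $m-2\sqrt{m-1}-o(1)$ [1], [2].

Yazıcıoğlu, Egerstedt and Shamma [3] gave a decentralized scheme that turns any connected graph of average degree above two into such a graph. Their agents balance the degrees, adjust the number of edges, and keep exchanging neighbors at random. The exchanges are included to avoid regular graphs in which one failure disconnects half of the network [3, Fig. 2(a)]. Malicious attacks are among the motivations for the scheme, but its analysis assumes that every agent cooperates. It is therefore natural to ask whether one agent can steer the process back to such a fragile graph.

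In this paper, we show that it can, even with very limited powers. The agent sends no false messages, keeps exactly $m$ links, and does not bias its random choices. It only declines some of its own exchanges. For fixed $m$, it can thereby separate half of the network from the rest by a cut of two edges. This takes at most $n^{4+o(1)}$ steps for $m=3$, $n^{7+o(1)}$ steps for $m=4$, and $n^{\gamma+o(1)}$ steps in general (Theorem 5.3). The algebraic connectivity then stays at $O(1/n)$, although all the other agents keep randomizing their links. With a larger polynomial time, the agent can select its victims, up to a bounded number of omissions (Theorem 5.4). We also prove a matching lower bound for a class of monotone strategies that contains ours (Theorem 6.2).

Section II reviews related work, and Section III recalls the dynamics. Section IV states the problem and develops the ingredients of the attack. Section V gives a local implementation and bounds its running time. Section VI contains the lower bound, and Section VII concludes.

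## II. Related Work

The neighbor exchange in [3] is the flip of Mahlmann and Schindelhauer [4]. Polynomial mixing bounds for sequential flips appear in [5] and, for even degrees, in [6]. When the degree grows sufficiently fast with $n$, flips produce an expander much sooner than these bounds suggest [7], [8]. All of these results concern cooperative agents. We borrow from [5], [6] the idea of realizing a long-range rewiring by flips along a path, but we use no mixing theorem.

Another line of work studies eclipse and hub attacks on overlay networks, together with defenses against them (e.g., [9]–[11]). There, colluding nodes typically supply biased or forged neighbor information in order to collect links. An adversary that controls churn and knows the topology can also disconnect an overlay [12]. Our agent has none of these abilities. A protocol that only permutes the agents on a fixed graph, such as [13], cannot be led into a new bottleneck by refusals, but it also cannot repair a poor topology.

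The use of refusals to bias a random outcome is familiar from coin-flipping protocols [14], and controllers that bias a random walk are studied in [15]. Our agent resembles Maxwell's demon, which opens a gate only for favorable fluctuations. The analysis adapts the multicommodity flow method [16] to a killed chain with concurrent updates. We are not aware of an earlier result on the effect of selective refusals on flip dynamics.

## III. Preliminaries

All graphs are simple. Let $\mathbb G$ be the set of connected $m$-regular graphs on a set $V$ of $n$ nodes. Throughout, $m\ge3$ and $\epsilon\in(0,1)$ are fixed, $mn$ is even, and $n$ is sufficiently large. Implicit constants and positive constants $c$ may depend on $m$, on $\epsilon$, and on the parameter $\eta$ where it appears.

Let $h,i,j,f$ be distinct nodes such that $hi,ij,jf$ are edges and $hj,if$ are not. The *flip* $(h,i,j,f)$, also written $(f,j,i,h)$, replaces $hi,jf$ by $hj,if$. We call $i$ and $j$ its *hubs*. A flip preserves degrees and connectivity, and it is undone by $(f,i,j,h)$.

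On a regular graph, a step of Algorithm II of [3] acts on the edges as follows.

1. Each agent is independently active with probability $1-\epsilon$. Each active agent picks a uniformly random neighbor.
2. Each pair $i,j$ that picked each other selects the exchange rule with probability $1/4$.
3. In that case, $i$ draws $h$ uniformly from the other agents that picked $i$, and $j$ draws $f$ likewise. If both draws are possible and $(h,i,j,f)$ is a flip, it is *proposed*.
4. All proposed flips are executed.

The other rules of [3] do not change the edges of a regular graph. The proposed flips are node-disjoint, so they can be executed in any order.

We use two compound operations.

*Interchange.* Adjacent nodes $i,j$ have equally many exclusive neighbors. Exchanging these in pairs takes at most $m-1$ flips and has the effect of interchanging the names $i$ and $j$.

*Slide.* Let $z_{-1},y,z_0,\dots,z_\ell$ be a path such that $z_{-1}z_0$ is not an edge and $y$ is adjacent to none of $z_1,\dots,z_\ell$. Then the flips $(z_{k-1},y,z_k,z_{k+1})$, for $k=0,\dots,\ell-1$, can be executed in turn. After $k\ge1$ of them, the path $z_{-1},y,z_0$ has been replaced by an edge, and the edge $z_{k-1}z_k$ has been replaced by the path $z_{k-1},y,z_k$. Nothing else has changed.

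Finally, we need two standard facts about the pairing model [1]. The number of graphs with degrees $d_i$ is at most $(\sum_i d_i-1)!!/\prod_i d_i!$. For fixed $m\ge3$, the number of connected $m$-regular graphs is within a constant factor of this bound. Put

$$Z(s)=(ms/e)^{ms/2}/(m!)^s .$$

By Stirling's formula, $|\mathbb G|=\Theta(Z(n))$. Moreover, a degree sequence on $s$ nodes with entries at most $m$ and sum $ms-O(1)$ has $O(Z(s))$ realizations.

## IV. Formation of a Bottleneck by a Single Agent

### A. Problem Formulation

One agent, $v$, may *veto* a proposed flip of which it is a hub. A vetoed flip is not executed. In every other respect $v$ follows the algorithm. In particular, it cannot prevent other agents from handing over their links to $v$. Can $v$ make itself the only connection between two large parts of the network, and how long does this take?

Let $Q_0$ be the transition matrix when nothing is vetoed, and let $Q_1$ be the one when every flip with hub $v$ is vetoed. An *outcome* of a step is the list of all its random choices. The first part of the next lemma follows the symmetry argument of [3].

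**Lemma 4.1.** *Let $Q\in\{Q_0,Q_1\}$.*

*(a) The outcomes leading from $X$ to $Y$ are in probability-preserving bijection with those leading from $Y$ to $X$, and corresponding outcomes have the same vetoed flips. In particular, $Q$ is symmetric.*

*(b) If $Y$ and $Y'$ differ by a flip that $Q$ does not veto, then*

$$\sum_X\min\{Q(X,Y),Q(X,Y')\}\ge c. \tag{1}$$

*Proof.* (a) For each executed flip $(h,i,j,f)$, let $h$ pick $j$ and $f$ pick $i$, and let $i$ draw $f$ and $j$ draw $h$. Keep all other choices. Every pick is along an edge of $Y$, and each agent is picked as often as before. Hence the probability is unchanged. The executed flips are undone. Every other drawn quadruple is disjoint from them, so its status is unchanged. Applying the construction twice returns the original outcome.

(b) Let $R$ consist of the four nodes of the flip and their neighbors. This set is the same in $Y$ and $Y'$. From $Y$, consider the event that the flip is proposed and the rest of $R$ is inactive. From $Y'$, consider the event that all of $R$ is inactive. Both events have probability at least $c$. The nodes outside $R$ have the same neighborhoods in both graphs, so the two conditional distributions of the next graph coincide. Now apply symmetry. ∎

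Both matrices are doubly stochastic. Consequently, vetoes made at times independent of the process preserve the uniform distribution on $\mathbb G$. A successful attack has to use what $v$ observes.

### B. Sealing a Set

A set $C\subseteq V\setminus\{v\}$ is *sealed* if every edge leaving it ends at $v$. Its *free side* is $F=V\setminus(C\cup\{v\})$. Let $\mathbb G_C$ be the set of graphs in $\mathbb G$ in which $C$ is sealed.

**Lemma 4.2.** *A flip of which $v$ is not a hub preserves the node sets of the components of $\mathcal G-v$, and the number of neighbors of $v$ in each. It changes distances within a component by at most two.*

*Proof.* A removed edge $hi$ of $\mathcal G-v$ is replaced by the path $h,j,i$, which avoids $v$. The same holds for $jf$, and for the inverse flip. If $v$ takes part in the flip, it exchanges one hub for the other as a neighbor, and the hubs lie in one component. ∎

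Thus $v$ can keep a sealed set sealed forever. The difficulty is to enlarge it without creating an edge between $C$ and $F$, since the other agents could multiply such edges without the consent of $v$.

### C. Enlarging a Sealed Set

Define

$$p=\begin{cases}m+2,& m\text{ even},\\ m+3,& m\text{ odd},\end{cases}\qquad q=\frac{mp}{2},\qquad \gamma=q-p+1. \tag{2}$$

A *bud* is a connected set of $p$ nodes with exactly two outgoing edges, both incident to the same node of the set. This node is the *stem*.

**Lemma 4.3.** *In an $m$-regular graph, a set $D$ with exactly two outgoing edges, both incident to one node $j\in D$, has at least $p$ nodes. Conversely, there is a graph on $p$ nodes in which one node $j$ has degree $m-2$, all others have degree $m$, and the deletion of $j$ leaves a connected graph.*

*Proof.* The set $D\setminus\{j\}$ is nonempty, and its nodes have all their neighbors in $D$. Hence $|D|\ge m+1$. Equality would give $j$ a total of $m$ neighbors in $D$, so $|D|\ge m+2$. Since $m|D|-2$ is even, $|D|\ge p$.

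For even $m$, remove a matching of $(m-2)/2$ edges from $K_{m+1}$. For odd $m$, remove from $K_{m+2}$ the edges of a path on $m$ nodes and the edge joining the other two nodes. In both cases the result is connected, with $m-2$ nodes of degree $m-1$ and all others of degree $m$. Join a new node $j$ to the former. ∎

A *capture* is a flip $(h,v,j,f)$ such that $h\in C$ and $j$ is the stem of a bud $P\subseteq F$ whose outgoing edges are $jv$ and $jf$.

**Lemma 4.4.** *If $C$ is sealed and a capture is executed, then $C\cup P$ is sealed at the end of the step. The number of neighbors of $v$ on the free side is unchanged.*

*Proof.* Execute the capture first. The edges leaving $P$ become $jv$ and $jh$, so $C\cup P$ is sealed. On the free side, $v$ loses the neighbor $j$ and gains $f$. Lemma 4.2 applies to the remaining flips of the step. ∎

### D. Assembling a Bud

Call a bud *ready* if its outgoing edges lead to $v$ and to a node not adjacent to $v$. The agent must wait for the others to assemble a ready bud by chance. To bound this wait from an arbitrary graph, we construct short flip sequences that assemble one and that do not overlap too much.

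The first task is to find nodes that can be spared. Below, $n_0\ge p$ is a sufficiently large constant depending only on $m$.

**Lemma 4.5.** *Let $H$ be a component of $\mathcal G-v$ with at least $n_0$ nodes, and let $u\in H$ be a neighbor of $v$. Let $B(\rho)$ be the ball of radius $\rho$ around $u$ in $H$, where $\rho\ge\log^2n$ is an integer. There is a random ordered set $P\subseteq B(2\rho)$ of $p$ nodes such that*

1. *each value of $P$ has probability at most $(32/|B(\rho)|)^p$;*
2. *$P\cup\{v\}$ is independent and $H-P$ is connected;*
3. *every neighbor of $P$ is within distance $2\rho+2p$ of $u$ in $H-P$.*

*Proof.* Since $(32/31)^\rho>n$, some ball $U=B(\rho')$ with $\rho<\rho'\le2\rho$ has at most $|U|/32$ nodes at distance exactly $\rho'$ from $u$. Also $|U|\ge n_0$. We delete $p$ nodes from $H[U]$ one at a time, keeping the remaining graph $J$ connected.

Call a node *full* if it has degree $m$ in $J$. At most $|U|/32+m(p+1)\le|J|/16$ nodes are not full. Call a full node *removable* if its deletion increases no distance from $u$ in $J$ by more than two. We claim that at least $|J|/16$ nodes are removable.

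Take a breadth-first tree of $J$ rooted at $u$. Full leaves are removable, so the claim holds if there are at least $|J|/8$ leaves. Otherwise, fewer than $|J|/4$ nodes have a number of children different from one. Then all but $5|J|/16$ nodes are full and have exactly one child. At least $6|J|/16$ such nodes $x$ have a child $x'$ of the same kind.

The node $x'$ has a neighbor $y$ other than its parent and its child. The depth of $y$ exceeds that of $x'$ by at most one, so $y$ is not a descendant of $x$. Attaching the subtree of $x'$ to $y$ shows that $x$ is removable. This proves the claim.

Delete a uniformly random removable node each time. There are always at least $|U|/32$ choices, which gives 1. Fullness shows that $P\cup\{v\}$ is independent and that all neighbors of $P$ lie in $U\setminus P$. Removability then gives 3, which implies that $H-P$ is connected. ∎

A *route* is a sequence of graphs in which consecutive graphs differ by a flip. A *routing* assigns to each graph $\mathcal G$ in some set a random route starting at $\mathcal G$. Its *length* is the largest number of flips in a route. Its *load* is

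$$\max_X\ \sum_{\mathcal G}\Pr[\text{the route from }\mathcal G\text{ visits }X].$$

**Lemma 4.6.** *Fix $\eta>0$. For each $\mathcal G$ in a subset of $\mathbb G$, let a component $H$ of $\mathcal G-v$ with at least $n_0$ nodes be given. There is a routing of length $O(\log^2n)$ and load $O(n^{\gamma-1+\eta})$ whose routes use only hubs in $H$ and end with a ready bud in $H$.*

*Proof.* We first fix a pattern $\Gamma$ on $v$ and $p$ further nodes. For $m\ge4$, take the graph of Lemma 4.3 and add the edge $vj$. For $m=3$, replace an edge $k_1k_2$ of $K_4$ by a path $k_1,w,j,k_2$, and add the edge $vw$. In both cases $\Gamma$ has $q$ edges. The node $v$ has degree one, $j$ has degree $m-1$, and all others have degree $m$. Some edge at $j$ lies on a cycle.

For each edge of $\Gamma$, designate an end closest to $j$ as its *near end*. This is never $v$. List the edges as $e_1,\dots,e_q$ by non-increasing distance of the near end from $j$, with a cycle edge at $j$ last. The list has two properties:

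- (i) The near end of $e_t$ is either $j$ or an end of a later edge.
- (ii) The edges $e_1,\dots,e_{q-1}$ connect all nodes of $\Gamma$.

The route has three stages. Any choice not declared random is made by a fixed rule.

*Stage 1: choosing the nodes.* Choose $u$ as in Lemma 4.5. Let $K$ be an integer depending only on $m$, to be specified below. Among the radii $K^i\lceil\log^2n\rceil$ with $0\le i\le\lceil p/\eta\rceil$, there is one, $\rho$, with

$$|B(K\rho)|\le n^{\eta/p}|B(\rho)|. \tag{3}$$

Otherwise some ball would have more than $n$ nodes. Draw $P$ by Lemma 4.5, and use its order to identify $P\cup\{v\}$ with the nodes of $\Gamma$. From now on, $W$ denotes the current graph induced on the nodes of $H-P$. The balls $B(\cdot)$ always refer to the initial graph.

*Stage 2: separating the neighbors.* Treat the $mp$ initial edges $ya$, with $y\in P$, one after another. Let $\partial$ be the current set of nodes of $W$ adjacent to $P\cup\{v\}$. Only $O(1)$ nodes are within distance two of $\partial$ in $W$. Since $W$ is connected and $n_0$ is large, it contains a shortest path $a=z_0,\dots,z_{k+1}$, with $k=O(1)$, such that $z=z_k$ has distance at least three from $\partial$. Let $b$ be a neighbor of $z$ off this path. Then $b\in W\setminus\partial$, and $ab$ is not an edge.

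Slide $z$ back along the path until it lies between $z_1$ and $a$. Execute the flip $(y,a,z,b)$. This flip changes no edge between nodes of the path, so we can then undo the slide. The net effect is to replace $ya,zb$ by $yz,ab$. The graph $W$ stays connected, and its distances grow by $O(1)$.

After this stage, call the neighbors in $W$ of each $y\in P$ the *terminals* of $y$, and call $u$ the terminal of $v$. All terminals are distinct and pairwise nonadjacent. Indeed, each new terminal $z$ was at distance at least three from $\partial$ when it was chosen, and each edge $ab$ added later had $b\notin\partial$. No terminal other than $u$ is adjacent to $v$.

*Stage 3: creating the edges.* In round $t=1,\dots,q$, write $e_t=xy$, with near end $y$. By (i), and because $j$ has degree $m-1$ in $\Gamma$, the node $y$ has at least two terminals. Let $a$ be a terminal of $x$. Let $b'$ be a terminal of $y$ nearest to $a$ in $W$, and let $b$ be another terminal of $y$. Slide $y$ along

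$$b,\ y,\ b',\ \dots,\ a,\ x,$$

where the part from $b'$ to $a$ is a shortest path in $W$. This is allowed because $bb'$ and $xy$ are not edges, and the shortest path contains no other terminal of $y$.

The round replaces $yb,yb',xa$ by $bb',ya,xy$. Thus it creates $e_t$, and $x$ and $y$ each have one terminal fewer, with $a$ now a terminal of $y$. The only change in $W$ is the new edge $bb'$, which we call the *trace* of the round. Its ends are no longer terminals, so the terminals remain distinct and pairwise nonadjacent.

After round $q$, the set $P\cup\{v\}$ induces $\Gamma$. The one remaining terminal belongs to $j$. It is not adjacent to $v$, since the edge $uv$ has been removed. For $m\ge4$, the set $P$ is a ready bud. For $m=3$, it becomes one after the flip $(v,w,j,k_2)$.

*Length.* Stage 2 uses $O(1)$ flips, and it leaves the terminals at mutual distance $O(\rho)$ in $W$. Hence the route has at most $\kappa\rho$ flips, where $\kappa$ is an integer depending only on $m$. Moreover, $P$ and all terminals lie in $B(3\rho)$. We set $K=4\kappa+9$.

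*Load.* Fix a graph $X$, and consider the pairs $(\mathcal G,P)$ whose routes visit it. At the cost of a constant factor, fix $\rho$ and the stage or round of the visit. Also fix the neighbor $u'$ of $v$ in $X$ that is either $u$ or the node of $P$ that has taken its place.

Let $B'$ be the ball of radius $(2\kappa+6)\rho$ around $u'$ in $X-v$. This set does not depend on $(\mathcal G,P)$. By Lemma 4.2, distances in $X-v$ and $\mathcal G-v$ differ by at most $2\kappa\rho$. Therefore

$$B(3\rho)\subseteq B'\subseteq B(K\rho).$$

By (3) and Lemma 4.5, the probability of $P$ given $\mathcal G$ is $O(n^\eta|B'|^{-p})$. We show that there are $O(|B'|^q)$ pairs.

Suppose that $X$ occurs before Stage 3. There are at most $|B'|^p$ choices of $P$. Given $P$, we recover $\mathcal G$ by undoing $O(1)$ flips within bounded distance of $P$, which leaves $O(1)$ choices.

Suppose that $X$ occurs in round $t$, after at least one flip of that round. Then $X$ contains $e_1,\dots,e_{t-1}$. By (ii), these edges form at most $q-t$ components on $P\cup\{v\}$ besides the one containing $v$. Naming one node of each determines $P$ up to $O(1)$ choices. Next, the ends of each of the $t$ traces lie in $B'$ and are within distance two in $X$. Hence $P$ and the traces can be specified in

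$$O\big(|B'|^{q-t}\,|B'|^{t}\big)=O\big(|B'|^q\big)$$

ways. A complete or partial round is undone by lifting its node $y$ from between two of its neighbors and inserting it into its trace. Thus all rounds, and then Stage 2, can be undone in $O(1)$ ways. The last flip for $m=3$ involves $v$ and costs another constant factor.

The load is therefore $O(n^\eta|B'|^{q-p})=O(n^{\gamma-1+\eta})$. ∎

## V. Local Implementation

Algorithm I combines the operations above. The agent first cooperates until it happens to be the stem of a bud, which supplies an initial sealed set. It then accepts only captures.

| **Algorithm I:** Strategy of agent $v$ |
|:--|
| 1: **input:** a target size $n^*$ |
| 2: **repeat** accept every flip **until** a step ends with $v$ as the stem of a bud $P$ |
| 3: $C\leftarrow P\setminus\{v\}$ |
| 4: **in every later step,** if a flip with hub $v$ is proposed: |
| 5: $\quad$ **if** it is a capture of a bud $P$ and $\lvert C\rvert<n^*$, accept it and set $C\leftarrow C\cup P$ |
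| 6: $\quad$ **else** veto it |

Every node of a bud is within distance three of the stem. Otherwise, a node at distance four, its $m$ neighbors, and three nodes at distances $0,1,2$ would give $m+4>p$ nodes. Hence $v$ only needs to see the graph within distance four.

The agent need not store $C$ either. It suffices to store $|C|$ and to remember which two neighbors are on the free side. Lemmas 4.2 and 4.4 show how these data change.

To bound the running time, we regard each enlargement of $C$ as killing the chain. The following lemma turns a routing into a bound on the survival probability. Here $\|\cdot\|$ denotes the Euclidean norm and its operator norm.

**Lemma 5.1.** *Let $Q$ be $Q_0$ on $\mathbb G$ or $Q_1$ on $\mathbb G_C$, and let $0\le S\le Q$ entrywise. Suppose that a routing of length $L$ and load $\Lambda$ is defined on all states, uses no flip vetoed by $Q$, and ends only in graphs $Y$ with*

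$$\sum_X(Q-S)(X,Y)\ge c. \tag{4}$$

*Then $\|S\|\le1-c/(8(L+1)\Lambda)$, where $c$ is a constant valid in both (1) and (4).*

*Proof.* It suffices to bound $\|S\phi\|$ for $\phi\ge0$. Put $\psi=S\phi$ and

$$\mathcal E(Y)=\sum_X\Big[S(X,Y)\big(\phi(Y)-\psi(X)\big)^2+(Q-S)(X,Y)\big(\phi(Y)^2+\psi(X)^2\big)\Big].$$

Since $Q$ is doubly stochastic,

$$\sum_Y\mathcal E(Y)=\|\phi\|^2+\|\psi\|^2-2\langle\psi,S\phi\rangle=\|\phi\|^2-\|\psi\|^2.$$

Since $\phi,\psi\ge0$, we have $\mathcal E(Y)\ge\sum_XQ(X,Y)(\phi(Y)-\psi(X))^2$. By (1), consecutive graphs of a route satisfy

$$c\,\big(\phi(Y)-\phi(Y')\big)^2\le2\mathcal E(Y)+2\mathcal E(Y').$$

By (4), its last graph satisfies $c\,\phi(Y)^2\le\mathcal E(Y)$.

Erase the loops of a route, and call the result $Y_0,\dots,Y_\ell$. The Cauchy–Schwarz inequality gives

$$\phi(Y_0)^2\le(L+1)\Big[\sum_{k<\ell}\big(\phi(Y_k)-\phi(Y_{k+1})\big)^2+\phi(Y_\ell)^2\Big]\le\frac{4(L+1)}{c}\sum_{k\le\ell}\mathcal E(Y_k).$$

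Taking expectations and summing over $Y_0$, we obtain

$$\|\phi\|^2\le\frac{4(L+1)\Lambda}{c}\big(\|\phi\|^2-\|\psi\|^2\big),$$

which implies the claim. ∎

Let $S_0$ be obtained from $Q_0$ by setting to zero the columns of the graphs in which $v$ is a stem. For nonempty $C$ and $X,Y\in\mathbb G_C$, let $S_C(X,Y)$ be the probability that a step of $Q_1$ from $X$ proposes no capture and leads to $Y$.

**Lemma 5.2.** *Fix $\eta>0$. The matrix $S_0$ and all matrices $S_C$ with $0<|C|\le0.9n$ have norm at most $1-n^{1-\gamma-\eta}$.*

*Proof.* We apply Lemma 4.6 with $\eta/2$, and then Lemma 5.1. It remains to verify (4).

For $S_0$, take $H$ to be a largest component of $\mathcal G-v$. It has at least $(n-1)/m$ nodes. At the end of each route, interchange $v$ with the stem of the ready bud. This adds $O(1)$ flips involving $v$, so it multiplies the load by $O(1)$. In the last graph $v$ is a stem, and the sum in (4) equals one.

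For $S_C$, take $H$ to be a largest component of the free side. It has at least $(0.1n-1)/m$ nodes. The routes stay in $\mathbb G_C$ by Lemma 4.2. Let $Y$ be the last graph of a route, with ready bud $P$ and outgoing edges $jv,jf$. By connectivity, $v$ has a neighbor $h\in C$, and $(h,v,j,f)$ is a capture.

With probability at least $c$, a step from $Y$ proposes this flip while all nodes of $P\setminus\{j\}$ are inactive. Under $Q_1$, such an outcome changes no edge at $P\cup\{v\}$. Hence the flip is still a capture in the resulting graph $X$. By Lemma 4.1(a), the corresponding outcome from $X$ has the same probability, proposes this capture, and leads to $Y$. It therefore contributes to $(Q_1-S_C)(X,Y)$. Summing over these outcomes gives (4). ∎

**Theorem 5.3.** *Fix $m\ge3$, $\epsilon\in(0,1)$ and $\eta>0$, and let $n$ be sufficiently large. Let the initial graph be any connected $m$-regular graph, and let any one agent $v$ follow Algorithm I with $1\le n^*\le0.9n$. With probability at least $1-e^{-n}$, there is a set $C$ with $n^*\le|C|<n^*+p$ such that, at all times $t\ge n^{\gamma+\eta}$,*

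1. *the removal of $v$ disconnects $C$ from the remaining agents;*
2. *exactly two edges leave $C\cup\{v\}$.*

*In particular, for $n^*=\lceil n/2\rceil$, the algebraic connectivity is at most $(8+o(1))/n$ at all these times.*

*Proof.* By Lemmas 4.2 and 4.4, both properties hold for the current set $C$ from line 3 onward. We bound the probability that the target size has not been reached by time $T=\lceil n^{\gamma+\eta}\rceil$.

Record the steps at which $C$ is created or enlarged, together with the buds and the captures involved. There are at most $n$ such steps, so there are $e^{O(n\log n)}$ possible records.

Fix a record that does not reach the target. Its probability is at most the sum of one row of a product of $T$ nonnegative matrices. For an unrecorded step, the matrix is $S_0$ or some $S_C$. For a recorded step, it is dominated by $Q_0$, or by $Q_1$ followed by a specified flip. A specified flip is injective on the graphs to which it applies, so these matrices have norm at most one. By Lemma 5.2 with $\eta/2$, the probability of the record is at most

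$$|\mathbb G|^{1/2}\big(1-n^{1-\gamma-\eta/2}\big)^{T-n}\le\exp\Big(O(n\log n)-\tfrac12n^{1+\eta/2}\Big).$$

The sum over all records is at most $e^{-n}$.

Finally, the Rayleigh quotient of the centered indicator of the free side $F$ is $2n/(|F|(n-|F|))$. This bounds the algebraic connectivity. ∎

The agent can also decide whom to cut off. Given a set $A$ of agents, let it follow Algorithm I with $n^*=n$, ignoring every bud that is not contained in $A\cup\{v\}$.

**Theorem 5.4.** *Fix $m\ge3$ and $\epsilon\in(0,1)$. There is a constant $\gamma'$ such that the following holds for large $n$, every connected $m$-regular initial graph, and every $A\subseteq V\setminus\{v\}$ with $|A|\ge mn_0$. Under the strategy just described, with probability at least $1-e^{-n}$, the sealed set satisfies $C\subseteq A$ and $|A\setminus C|<mn_0$ at all times $t\ge n^{\gamma'}$.*

*Proof.* We first route the transposition of two given names $x,x'$ in one component of $\mathcal G-v$. Choose a shortest path between them in $\mathcal G-v$ uniformly at random, and let $\ell$ be its length. The transposition is a product of $2\ell-1$ interchanges at consecutive positions of the path.

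After any number of these interchanges, the graph is a renamed copy of $\mathcal G$, and the positions still form a shortest path avoiding $v$. That path and the number of interchanges determine $\mathcal G$. The probability of the original choice is the reciprocal of the number of such shortest paths between its current ends. Summing over the ends and the number of interchanges gives load $O(n^3)$. Allowing for a partly completed interchange, and for all pairs $x,x'$, keeps the load polynomial.

While at least $mn_0$ agents of $A$ lie outside $C$, some component $H$ of $\mathcal G-v$ outside $C$ contains at least $n_0\ge p$ of them. Assemble a ready bud in $H$ by Lemma 4.6. Then use at most $p$ transpositions within $H$ to fill its positions with agents of $A$. A concatenation of boundedly many routings of polynomial length and load again has polynomial length and load.

The proof of Lemma 5.2 now bounds the norms of the killed matrices of the modified strategy by $1-n^{-O(1)}$. The proof of Theorem 5.3 applies with a correspondingly larger $T$. ∎

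## VI. A Lower Bound for Monotone Strategies

In this section, we show that the exponent $\gamma$ is exact for Algorithm I, and that more information does not improve it within the following class.

A strategy is *monotone* if it has this form. The agent accepts every flip until, at a time of its choice, it designates a nonempty sealed set $C$. Afterwards, whenever it accepts a flip of which it is a hub, it must replace $C$ by a proper superset that is sealed at the end of that step. The set changes at no other time. The agent may observe the whole graph and all random choices up to and including the current step. Algorithm I is monotone.

Consider a step in which $v$ accepts $(h,v,j,f)$ and replaces $C$ by $C\cup D$, where $D\subseteq F$. Let $X$ be the graph after all the other flips of this step. Call the enlargement *ordinary* if the number of neighbors of $v$ on the free side is unchanged.

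**Lemma 6.1.** *An enlargement never increases the number of neighbors of $v$ on the free side. In an ordinary enlargement, $j\in D$ and the edges of $X$ leaving $D$ are exactly $jv$ and $jf$. In particular, $|D|\ge p$.*

*Proof.* The set $C$ is sealed in $X$, so $j$ and $f$ lie on the same side. There are three cases.

1) If $h$ lies on that side too, then $C$ remains sealed, and $v$ keeps its number of neighbors in $F$. The set $D$ is sealed after the flip, so by connectivity it contains a neighbor of $v$. The number decreases.

2) If $h\in F$ and $j,f\in C$, then $v$ loses the neighbor $h$ and gains none in $F$. The number decreases.

3) If $h\in C$ and $j,f\in F$, then the new edge $hj$ forces $j\in D$. The free side loses the neighbor $j$ and gains at most the neighbor $f$. Equality requires that $f\notin D$ and that $v$ has no other neighbor in $D$. Every edge of $X$ between $D$ and $F\setminus D$ must be removed by the flip, so $jf$ is the only one.

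The last assertion follows from Lemma 4.3. ∎

**Theorem 6.2.** *Fix $m\ge3$ and $\epsilon\in(0,1)$, and let the initial graph be uniform on $\mathbb G$. There is $c>0$ such that, for large $n$ and every monotone strategy, the probability that $n/4\le|C|\le3n/4$ at some time $t\le cn^\gamma$ is at most $e^{-cn}$.*

*Proof.* We treat the designation of $C$ as an enlargement of the empty set. Call it, and every other enlargement that is not ordinary, *exceptional*. By Lemmas 4.2 and 6.1, there are at most $m+1$ exceptional enlargements.

A *record* lists the time, the type and the set $D$ of each enlargement, up to the first time that $n/4\le|C|\le3n/4$. Fix a record. Along it, we maintain a number $w$ such that, for every graph $J$ on $F\cup\{v\}$,

$$\Pr\big[\text{the record is followed up to time }t\text{ and }\mathcal G(t)[F\cup\{v\}]=J\big]\le\frac{w}{Z(|F|)}. \tag{5}$$

Under $Q_1$, the graph induced on $F\cup\{v\}$ evolves as a Markov chain of its own. This chain is symmetric by the bijection of Lemma 4.1(a). Hence a step without an enlargement preserves (5). The same holds for the flips that precede the accepted flip within a step.

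Consider an enlargement with $|F|=N$ and $|D|=s$. We count the graphs $X[F\cup\{v\}]$ that can produce a given graph on $(F\setminus D)\cup\{v\}$.

In the ordinary case, Lemma 6.1 shows that it suffices to specify $j\in D$, the new neighbor $f$ of $v$, and the graph on $D$. This gives $O(sZ(s))$ possibilities. In the exceptional case, we specify the flip, the at most $m+1$ edges leaving $D$, and the graph on $D$. This gives $n^{O(1)}Z(s)$ possibilities. Thus (5) is maintained if $w$ is multiplied by $Z(s)Z(N-s)/Z(N)$ and by a further factor of $O(s)$ or $n^{O(1)}$, respectively.

The designation obeys the exceptional bound with $N=n-1$ and initial value $w=1$. Indeed, until then the process agrees with the stationary cooperative chain, in which each graph has probability $1/|\mathbb G|=O(1/Z(n-1))$.

At the end of the record, there are at most $n^{O(1)}Z(|F|)$ possible graphs $J$. Hence the record has probability at most $n^{O(1)}w$.

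We now sum over records. Every enlargement in a record has $N\ge n/5$ and $s/N\le4/5$. Using $\binom Ns\le(N/s)^s(N/(N-s))^{N-s}$ to count the sets $D$, we get

$$\binom Ns\frac{Z(s)Z(N-s)}{Z(N)}\le\Big(\frac sN\Big)^{s(m-2)/2}\le\omega(s):=\min\Big\{\frac{5s}{n},\frac45\Big\}^{s(m-2)/2}. \tag{6}$$

Let $\theta=(5/4)^{1/4}$. Then $\theta^s\omega(s)\le(4/5)^{s/4}$, so $\sum_{s\ge1}\theta^s\omega(s)=O(1)$. Furthermore,

$$\sum_{s\ge p}s\,\theta^s\omega(s)=O\big(n^{-p(m-2)/2}\big)=O(n^{1-\gamma}). \tag{7}$$

To see (7), bound the terms with $s\le4p$ individually. For $4p<s\le\sqrt n$, use $5s/n\le5/\sqrt n$. For larger $s$, use $\theta^s\omega(s)\le(4/5)^{s/4}$.

The sizes $s$ in a record add up to at least $n/4$, so the product of the factors $\theta^s$ is at least $\theta^{n/4}$. Summing over the times, types and sets, the records that end by time $T$ have total probability at most

$$\theta^{-n/4}\,\big((T+1)\,n^{O(1)}\big)^{m+1}\,\big(1+O(n^{1-\gamma})\big)^T.$$

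For $T\le cn^\gamma$ and sufficiently small $c$, this is at most $e^{-cn}$. ∎

## VII. Conclusions

In this paper, we asked whether the self-organization of a random regular graph is as robust as the graph that it produces. For the scheme of [3] and every fixed degree $m\ge3$, it is not. Vetoes that are independent of the process preserve the uniform distribution. Vetoes based on a view of radius four allow a single agent to place half of the network behind a two-edge cut in polynomial time, and to keep it there.

The attack was built in three parts. A sealed set cannot be opened without the consent of the agent. A bud can be moved into the set by one flip, without opening it. Finally, the cooperative agents assemble buds at a polynomial rate from any graph. From a uniformly random start, the resulting time $n^{\gamma+o(1)}$ is optimal among monotone strategies, so against these strategies the exponent of the attack time grows quadratically with the degree.

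We have not determined the best exponent for strategies that may also give agents back to the free side. Our results also do not cover modified schemes in which the agents keep a record of refusals or reject flips that create short cycles.

## References

[1] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1999.

[2] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, 2008.

[3] A. Y. Yazıcıoğlu, M. Egerstedt, and J. S. Shamma, "Formation of robust multi-agent networks through self-organizing random regular graphs," arXiv:1503.08131, 2015.

[4] P. Mahlmann and C. Schindelhauer, "Peer-to-peer networks based on random transformations of connected regular undirected graphs," in *Proc. SPAA*, 2005.

[5] T. Feder, A. Guetz, M. Mihail, and A. Saberi, "A local switch Markov chain on given degree graphs with application in connectivity of peer-to-peer networks," in *Proc. FOCS*, 2006.

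[6] C. Cooper, M. Dyer, C. Greenhill, and A. Handley, "The flip Markov chain for connected regular graphs," arXiv:1701.03856, 2017.

[7] Z. Allen-Zhu, A. Bhaskara, S. Lattanzi, V. Mirrokni, and L. Orecchia, "Expanders via local edge flips," in *Proc. SODA*, 2016.

[8] G. Giakkoupis, "Expanders via local edge flips in quasilinear time," in *Proc. STOC*, 2022.

[9] A. Singh, T.-W. Ngan, P. Druschel, and D. S. Wallach, "Eclipse attacks on overlay networks: Threats and defenses," in *Proc. INFOCOM*, 2006.

[10] E. Bortnikov, M. Gurevich, I. Keidar, G. Kliot, and A. Shraer, "Brahms: Byzantine resilient random membership sampling," *Computer Networks*, 2009.

[11] A. Antonov and S. Voulgaris, "SecureCyclon: Dependable peer sampling," arXiv:2309.02952, 2023.

[12] T. Götte, V. Ravindran Vijayalakshmi, and C. Scheideler, "Always be two steps ahead of your enemy," arXiv:1810.07077, 2018.

[13] R. Guerraoui, A.-M. Kermarrec, A. Kucherenko, R. Pinot, and M. de Vos, "PeerSwap: A peer-sampler with randomness guarantees," arXiv:2408.03829, 2024.

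[14] R. Cleve, "Limits on the security of coin flips when half the processors are faulty," in *Proc. STOC*, 1986.

[15] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips, "Biased random walks," *Combinatorica*, 1996.

[16] A. Sinclair, "Improved bounds for mixing rates of Markov chains and multicommodity flow," *Combin. Probab. Comput.*, 1992.
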